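# Exact Proof Checking up to Semi-Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety proof of a concurrent program need only cover a *reduction* of it. Whether a given proof automaton covers some semi-commutative reduction is undecidable in general, so verifiers search restricted classes of reductions. We ask for which programs the restriction is necessary. Fix a static semi-independence relation and a regular program that is upwards-closed under it, and let the proof be any NFA. We show that the exact check is then in polynomial time, coNP-complete, PSPACE-complete or undecidable, and that the case can be computed from the program and the relation. Undecidability has exactly two causes. One is the classical *fork*, a branching loop that runs concurrently with another loop. The other is the *ladder*, an unbounded chain of overlapping loops, which occurs in a two-stage pipeline. The theorem extends the transitivity criterion for universality of rational trace languages from whole trace monoids to all their recognizable subsets, and to one-way commutation.

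## 1 Introduction

A *reduction* of a concurrent program is a set of runs that represents all other runs up to reordering of commuting statements [Lipton 1975]. A good reduction can have a much simpler proof than the program. Farzan and Vandikas [2019, 2020] therefore let the verifier search for both together. At each round of refinement, it asks whether the current proof covers *some* reduction.

We call this question, asked of all semi-commutative reductions, *exact proof checking*. Farzan and Vandikas observe that it is undecidable. They replace it by a check against their *S-reductions*, a class recognized by a tree automaton. This check can reject a proof that is in fact sufficient.

The undecidability result, however, ranges over all programs, whereas a refinement loop works on one. Only the proof changes between rounds. For which programs could the loop use the exact check? What does the check cost there? Can a verifier recognize these programs?

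Trace theory answers a coarser question. For a symmetric relation, inclusion of regular languages up to commutation is decidable exactly when independence is transitive [Aalbersberg and Hoogeboom 1989]. Transitivity fails as soon as two dependent statements commute with a third, so this criterion excludes most concurrent programs without looking at their control flow.

We answer the three questions for every static semi-independence relation and every regular upwards-closed program, which is the setting of S-reductions. Proofs are arbitrary NFAs, and complexity is measured in the size of the proof. The contributions are as follows.

- We define *tame* programs and two patterns, *forks* and *ladders* (Section 4).
- We show that either pattern makes exact proof checking undecidable (Section 5). Ladders occur in programs without forks.
- We prove that a program with neither pattern is tame (Section 6). This is the main structural result.
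- We give a PSPACE algorithm for every tame program, determine the complexity for each one, and show that tameness is decidable (Section 7).
- We characterize the semi-independence relations under which all programs are tame. For each fixed transitive alphabet, we also lower the recent 2-EXPTIME bound for inclusion of rational trace languages [Li and Stutz 2026] to PSPACE (Section 8).

## 2 Motivating Examples

The exact check is stronger than the check against S-reductions even for two commuting loops. Let $P=\{\mathtt a,\mathtt b\}^*$, where $\mathtt a$ and $\mathtt b$ commute. The language
$$(\mathtt{aa})^*\mathtt b^*\;\cup\;\mathtt b^*\mathtt a(\mathtt{aa})^*$$
contains a reordering of every run. An S-reduction must prefer one statement at the root. If it prefers $\mathtt a$ it keeps $\mathtt{ab}$, and if it prefers $\mathtt b$ it keeps $\mathtt{baa}$. The language contains neither word.

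Now let one thread have a local step $\mathtt a$ and a signal $\mathtt p$, and another a local step $\mathtt b$ and a signal $\mathtt q$. Statements of different threads commute, except for $\mathtt p$ and $\mathtt q$. Writing $[\cdot]$ for closure under commutation, consider
$$P_{\rm pipe}=[(\mathtt a^*\mathtt b^*\mathtt{pq})^*],\qquad P_{\rm bar}=[(\mathtt a^*\mathtt b^*\mathtt{pqp})^*].$$
In the first program, the first thread signals and resumes work at once. In the second it waits for the answer, so the signals form a barrier. The relation is not transitive, and it is the same for both programs. Yet exact proof checking is undecidable for $P_{\rm pipe}$ and PSPACE-complete for $P_{\rm bar}$.

The reason is that a proof can compare the lengths of two concurrent loops by running them in lockstep. In the pipeline, each loop overlaps the next, so comparisons can be chained to simulate a counter machine. A barrier ends the chain.

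One-way commutation changes the picture too. Let $\mathtt c$ commute with both $\mathtt{inc}$ and $\mathtt{dec}$. If these two do not commute at all, the check is undecidable for $\{\mathtt{inc},\mathtt{dec},\mathtt c\}^*$. If $\mathtt{dec}$ may move to the right of $\mathtt{inc}$, only the runs $\mathtt{inc}^i\mathtt{dec}^j\mathtt c^l$ need representatives, and the check is coNP-complete.

## 3 Background

### 3.1 Programs, Proofs and Reductions

A *program* is a regular language $P$ over a finite alphabet $\Sigma$ of statements. A *proof* is an NFA $\Pi$ with language $L(\Pi)$. In verification, its states are assertions and its transitions are valid Hoare triples. Proposition 5.3 shows that every NFA arises in this way.

A *semi-independence relation* is an irreflexive relation $I\subseteq\Sigma\times\Sigma$. Let $\sqsubseteq$ be the least preorder with $\sigma ab\rho\sqsubseteq\sigma ba\rho$ for $(a,b)\in I$, and let $\lfloor L\rfloor$ be the downward closure of $L$. A language $P'$ is a *reduction* of $P$ if $P\subseteq\lfloor P'\rfloor$. Throughout, $P$ is upwards-closed under $\sqsubseteq$.

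**Definition 3.1.** For fixed $P$ and $I$, the problem $\mathrm{Exact}(P,I)$ asks, given an NFA $\Pi$, whether $L(\Pi)$ contains a reduction of $P$. Equivalently, it asks whether $P\subseteq\lfloor L(\Pi)\rfloor$.

### 3.2 Words as Partial Orders

Let $J=I\cap I^{-1}$. Two letters are *independent* if they form a pair in $J$, and *dependent* otherwise. Two words or sets of letters are independent if every letter of one is independent of every letter of the other. Swaps of adjacent independent letters generate an equivalence $\equiv$, whose classes are Mazurkiewicz traces. We write $[L]$ for the closure of $L$ under $\equiv$. A word is *connected* if the dependence graph on its letters is connected.

The positions of a word carry the least strict order $\prec$ in which $i\prec j$ whenever $i<j$ and their letters are dependent. The equivalent words are the linearizations of this order. Incomparable positions are *concurrent*. Transitivity gives:

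> $(*)$ A position between two concurrent positions is concurrent with one of them.

### 3.3 Results Used

A language is *bounded* if it is contained in some $b_1^*\cdots b_d^*$, where the $b_i$ are words. The order $\prec$ is definable in monadic second-order logic (MSO), and MSO-definable languages are effectively regular. We also use the following facts.

- **(F1)** A regular language is bounded iff it has polynomial growth, iff it contains no set $\alpha\{x,y\}^*\beta$ with $xy\ne yx$ [Szilard et al. 1992]. Such $x,y$ freely generate $\{x,y\}^*$.
- **(F2)** If every star in a regular expression for $L$ is applied to a set of connected words, then $[L]$ is regular [Ochmański 1985].
- **(F3)** Over a fixed alphabet, inclusion between the Parikh images of two NFAs is in coNP [Kopczyński and To 2010].
- **(F4)** Presburger-definable subsets of $\mathbb N^d$ are effectively Parikh images of regular languages [Ginsburg and Spanier 1966].
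- **(F5)** Let $0$ and $1$ be dependent, and let $\diamond$ be independent of both. It is undecidable whether a regular language $R$ satisfies $[R]=\{0,1,\diamond\}^*$ [Ibarra 1978].
- **(F6)** Universality of NFAs is coNP-hard over one letter and PSPACE-hard over two [Stockmeyer and Meyer 1973].

## 4 Tame Programs

### 4.1 Maximal Words

Call a word *maximal* if no equivalent word has a factor $ab$ with $(a,b)\in I\setminus J$. Let $T$ be the set of maximal words of $P$.

**Lemma 4.1.** The language $T$ is effectively regular and closed under $\equiv$. For every language $L$, we have $P\subseteq\lfloor L\rfloor$ iff $T\subseteq[L]$.

*Proof.* Closure is immediate. A word fails to be maximal iff some covering pair of $\prec$ is labelled by a pair in $I\setminus J$, and this is MSO-definable.

Count the pairs of positions $i<j$ labelled by a pair in $I\setminus J$. A swap from $J$ preserves the count, and a swap from $I\setminus J$ lowers it. So every word of $P$ lies below a maximal word, which belongs to $P$ by upward closure. The words above a maximal word are exactly those equivalent to it. ∎

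Fix any linear order on $\Sigma$, and let $K$ consist of the lexicographically least word of each class in $T$. It is obtained by deleting the words with a factor $a\sigma b$ where $b<a$ and $b$ is independent of $a\sigma$ [Anisimov and Knuth 1979]. Thus $K$ is regular. It is the S-reduction of $T$ for $J$ and a constant exploration order. By Lemma 4.1, $\mathrm{Exact}(P,I)$ asks whether $K\subseteq[L(\Pi)]$.

### 4.2 Thin Cuts

A cut $w=w'\cdot w''$ is *$N$-thin* if there are no $N$ positions in $w'$ and $N$ positions in $w''$ such that each of the former is concurrent with each of the latter.

**Definition 4.2 (tame).** The program $P$ is *tame* if there are $N$ and nonempty words $b_1,\dots,b_d$ with the following property. Every word of $T$ is equivalent to a product $w_1\cdots w_r$ of *pieces* $w_i\in b_1^*\cdots b_d^*$ in which all cuts between pieces are $N$-thin.

**Example 4.3.** Cut a word of $(\mathtt a^*\mathtt b^*\mathtt{pqp})^*$ after a round. Every position to the right lies above that round's $\mathtt q$. Every position to the left, except the last, lies at or below it. The cut is therefore 2-thin, and $P_{\rm bar}$ is tame.

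### 4.3 Forks and Ladders

A *skeleton* is a sequence of *units*. A unit is a letter or a *block* $\langle u\rangle$ with $u\in\Sigma^+$. An *instance* of a skeleton replaces each block by a positive power of its word. Two units are dependent if they contain dependent letters. The order $\prec$ and concurrency are defined for units as for positions, and $(*)$ still holds. Whether two units are concurrent depends only on them and the units between them.

**Lemma 4.4.** Suppose the end blocks of $\langle u\rangle s\langle v\rangle$ are concurrent. Then $u$ and $v$ are independent. Moreover, $s$ splits into subsequences $s',s''$ such that swaps of independent units turn the skeleton into $s'\langle u\rangle\langle v\rangle s''$.

*Proof.* Dependent units are comparable. Let $s''$ consist of the units of $s$ above $\langle u\rangle$, and let $s'$ be the rest. Then $s'\langle u\rangle\langle v\rangle s''$ is a linearization of $\prec$. ∎

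These swaps remain valid when each block is replaced by any word over its letters.

**Definition 4.5 (fork).** A *fork* consists of words $\alpha,\beta,z,x,y,v$ with $xy\neq yx$ and $v\ne\varepsilon$ such that one of the following holds:

- $\alpha\{x,y\}^*zv^*\beta\subseteq K$, and the end blocks of $\langle xy\rangle z\langle v\rangle$ are concurrent;
- $\alpha v^*z\{x,y\}^*\beta\subseteq K$, and the end blocks of $\langle v\rangle z\langle xy\rangle$ are concurrent.

**Definition 4.6 (ladder).** A *ladder* consists of words $\alpha,\beta$ and sequences $u_i\in\Sigma^+$, $z_i\in\Sigma^*$, indexed by $i\in\mathbb Z$ and periodic with some period $k$, such that:

- **(L1)** For every positive $r\equiv1\pmod k$ and all positive $m=(m_1,\dots,m_r)$, the language $K$ contains
$$\omega(m)=\alpha\,u_1^{m_1}z_1u_2^{m_2}\cdots z_{r-1}u_r^{m_r}\beta .$$
- **(L2)** For every $i$, neither of $u_i$ and $z_iu_{i+1}$ is a prefix of the other.
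- **(L3)** For every $i$, there are $j\le i<j'$ such that blocks $j$ and $j'$ are concurrent in the skeleton $\cdots\langle u_1\rangle z_1\langle u_2\rangle z_2\cdots$.

**Example 4.7.** Order the letters $\mathtt a<\mathtt b<\mathtt p<\mathtt q$. For $P_{\rm pipe}$, the language $K$ contains $(\mathtt b^+\mathtt{p}\,\mathtt a^+\mathtt q)^*\mathtt b^+\mathtt{pq}$. Consecutive blocks are concurrent, so this is a ladder.

There is no fork. Each of $x,y,v$ would contain equally many $\mathtt p$'s and $\mathtt q$'s, and no letter is independent of both signals. So $xy$ and $v$ would be independent words over $\{\mathtt a,\mathtt b\}$. Then $xy$ would use a single letter, which forces $xy=yx$.

**Theorem 4.8 (classification).** Let $I$ be a semi-independence relation and $P$ a regular upwards-closed program. The following are equivalent:

1. $\mathrm{Exact}(P,I)$ is decidable.
2. $K$ contains no fork and no ladder.
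3. $P$ is tame.

When they hold, $\mathrm{Exact}(P,I)$ is in polynomial time if $K$ is finite, coNP-complete if $K$ is infinite and bounded, and PSPACE-complete otherwise. Which of the four cases applies is computable from $I$ and an automaton for $P$.

The next three sections prove the theorem.

## 5 Undecidable Programs

Both reductions below use the fact that distinct words of $K$ are inequivalent. This lets a proof cover everything outside a pattern without covering anything inside it.

**Theorem 5.1.** If $K$ contains a fork, then $\mathrm{Exact}(P,I)$ is undecidable.

*Proof.* We treat the first form; the second is symmetric. Let $\varphi$ map $0,1,\diamond$ to $x,y,v$. The words $\alpha\varphi(s)zv^m\beta$, for $s\in\{0,1\}^*$ and $m\geq 0$, form a regular set $W\subseteq K$. They are pairwise distinct, because $v$ shares no letter with $xy$ and $\varphi$ is injective on $\{0,1\}^*$.

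Split $z$ into $z',z''$ by Lemma 4.4. If $t\equiv s\diamond^m$, then $\alpha z'\varphi(t)z''\beta\equiv\alpha\varphi(s)zv^m\beta$. Given a regular $R$, put
$$L=(K\setminus W)\cup\alpha z'\varphi(R)z''\beta .$$
Then $K\subseteq[L]$ iff $[R]=\{0,1,\diamond\}^*$. Apply (F5). ∎

In a ladder, concurrent blocks need not be adjacent, and a chain of them may have to move backwards. We therefore propagate a property that is invariant under computation steps in both directions.

**Theorem 5.2.** If $K$ contains a ladder, then $\mathrm{Exact}(P,I)$ is undecidable.

*Proof.* Take a deterministic two-counter machine with control states $0,\dots,h-1$. Following Minsky [1967], encode the configuration $(i,x,y)$ as $h2^x3^y+i$. An instruction multiplies the quotient by 2 or 3, or tests divisibility and divides. We obtain a partial step function $\nu$ on positive integers with a Presburger-definable graph, a start value $m_{\rm init}$, and a residue class $F$ of halting values on which $\nu$ is undefined.

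Let $H$ be the set of values from which iterating $\nu$ reaches $F$. The machine halts iff $m_{\rm init}\in H$. Whenever $\nu(m)$ is defined, $m\in H$ iff $\nu(m)\in H$.

By periodicity, there is a $c$ such that (L3) always has a witness with $j'-j\le c$. Call a pair $j<j'\le j+c$ of concurrent blocks a *link*. Call a sequence $m=(m_1,\dots,m_r)$ as in (L1) *good* if:

- (a) $r\ge2c$, the first $c$ entries equal $m_{\rm init}$, and the last $c$ entries lie in $F$;
- (b) $m_{j'}\in\{m_j,\nu(m_j)\}$ for every link with $1\le j<j'\le r$.

*A good sequence exists iff the machine halts.* Given a halting computation, repeat each of its values $c$ times, and pad with the last value until $r\ge 2c$ and $r\equiv1\pmod k$. A link crosses at most one step of the computation, so the sequence is good.

Conversely, suppose $m$ is good and $m_{\rm init}\notin H$. There is an $i$ with $m_i\notin H$ and $m_{i+1}\in H$, and (a) gives $c\le i\le r-c$. Take a link $j\le i<j'$. It lies within $[1,r]$. By $(*)$, each block strictly between $j$ and $j'$ is linked to one of them. By (b), the values $m_j,\dots,m_{j'}$ are then all in $H$ or all outside $H$, a contradiction.

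*A regular language covers exactly the rest of $K$.* The map $\omega$ is injective. Indeed, after removing $\alpha$ and $\beta$, each copy of $u_i$ is followed by $u_i$, by $z_iu_{i+1}$, or by nothing, and (L2) separates these cases. The image $W$ of $\omega$ is regular. So is the set $L_a$ of words $\omega(m)$ that violate (a).

Up to shifts by $k$, there are finitely many links. Fix one, with skeleton $\langle u\rangle s\langle v\rangle$. The words $\omega(m)$ that violate (b) at a shift of it are the words
$$\sigma\,u^{e}\,\tilde s\,v^{e'}\rho\qquad\text{with } e,e'\geq 1,\ e'\notin\{e,\nu(e)\},$$
where $\tilde s$ is an instance of $s$, and $\sigma,\rho$ range over regular sets $X,Y$. By (F4), some regular $R\subseteq\{u,v\}^*$ has exactly these pairs $(e,e')$ as its numbers of factors $u$ and $v$. Let $S',S''$ be the sets of instances of the skeletons $s',s''$ from Lemma 4.4. The regular language $XS'RS''Y$ represents exactly the classes of the displayed words.

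Let $L$ be the union of these finitely many languages with $L_a$ and $K\setminus W$. It is computable from the machine, and $K\setminus[L]=\{\omega(m): m\text{ is good}\}$. Thus $K\subseteq[L]$ iff the machine does not halt. ∎

The automata above are genuine proofs, for a semantics that depends on the automaton. Recall that a set of assertions defines an NFA from *true* to *false* whose transitions are all valid Hoare triples. The relation $I$ is *sound* if every effect of $ab$ is an effect of $ba$ for $(a,b)\in I$. Add entry and exit statements $\triangleright,\triangleleft$ that commute with nothing.

**Proposition 5.3.** For every NFA $M$, there are a semantics making $I$ sound and a finite set of assertions whose automaton accepts $\triangleright w\triangleleft$, for $w\in\Sigma^*$, iff $w\in L(M)$.

*Proof.* Assume $M$ has one initial state $q_0$, and add an isolated non-final state. Program states are pairs $(p,w)$ of a state of $M$ and a word. A statement $a$ leads from $(p,w)$ to every $(p,w')$ with $w'\sqsubseteq wa$, so $I$ is sound. The assertion $\phi_q$ holds at $(p,w)$ if $w$ lies below the label of a path from $p$ to $q$. The statement $\triangleright$ sets the state to $(q_0,\varepsilon)$, and $\triangleleft$ blocks exactly where $\phi_q$ holds for some final $q$.

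Testing at $(p,\varepsilon)$ shows that $\{\phi_p\}\,a\,\{\phi_q\}$ is valid only for transitions of $M$, and these triples are clearly valid. Likewise, $\triangleright$ establishes $\phi_q$ iff $q=q_0$, and $\triangleleft$ leads from $\phi_q$ to *false* iff $q$ is final. No other statement blocks. The isolated state ensures that *true* cannot be left on $\Sigma$, and that $\triangleleft$ does not lead from *true* to *false*. ∎

## 6 Programs Without Forks or Ladders

We now show that there is no third obstruction. We parse each word of $K$ into a skeleton, and cut it wherever no two concurrent blocks lie on opposite sides. Without forks, these cuts are thin. If there are no ladders either, they are frequent.

Assume $K\ne\emptyset$. Let $A$ be a partial DFA for $K$ with $n$ states, each on an accepting path. A *loop* is a nonempty word labelling a closed path. It is *simple* if that path is a simple cycle. The first part of the next lemma is due to Ochmański [1985].

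**Lemma 6.1.**

1. Every loop is connected.
2. If a nonempty strongly connected set of edges is not a simple cycle, each of its states has loops $x,y$ along these edges with $xy\ne yx$.

*Proof.* (1) Suppose the letters of a loop $u$ split into two independent parts. Divide $u^m$ into maximal factors over one part. Their first letters increase strictly, since otherwise swapping two adjacent factors would make a word of $K$ smaller. This is impossible for large $m$.

(2) Some state has two outgoing edges, and their labels differ. Go to it by a fixed path, take either edge, and return. ∎

### 6.1 Parsing a Word

Let $\ell=\max(n,|\Sigma|)$. Read $w\in K$ from left to right. If the unread input begins with $u^\ell$ for a simple loop $u$ at the current state, consume the largest possible power of $u$ and output $\langle u\rangle$. The loop is unique, since it ends at the first return to that state. Otherwise consume and output one letter.

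The result is *the skeleton of $w$*. The cuts at the ends of its units are *boundaries*. A boundary is *spanned* if there are two concurrent blocks on opposite sides of it. A *stretch* is a factor of $w$ that is empty or whose path stays on one simple cycle.

**Lemma 6.2.** A stretch contains at most $n\ell+1$ boundaries, counting its ends. If its length is at least $n(\ell+1)$, then $n$ consecutive positions of it lie in one block.

*Proof.* Suppose a boundary in the stretch is followed by at least $n\ell$ letters of it. Then a block starts there and leaves fewer than $n$ letters of the stretch unread. So there is at most one such boundary, which proves the first claim.

For the second claim, if some boundary lies within the first $n$ letters, use the block that starts there. Otherwise one block contains the first $n$ letters. ∎

### 6.2 Excluding Forks

**Lemma 6.3.** If $K$ contains no fork, then concurrent blocks in the skeleton of any $w\in K$ are at most $\Delta=n|\Sigma|(n\ell+1)$ units apart.

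*Proof.* Let the blocks be $\langle u\rangle$ and $\langle v\rangle$, and write $w=\alpha u^ezv^{e'}\beta$. The end blocks of $\langle u\rangle z\langle v\rangle$, where $z$ is read as a sequence of letters, are also concurrent.

For a prefix $z_1$ of $z$, let $U(z_1)$ consist of the letters of $u$ and the letters at positions of $z_1$ above $\langle u\rangle$. This set only grows. So $z$ consists of at most $|\Sigma|$ *phases* on which it is constant, separated by single letters. In a phase with value $U$, every letter belongs to
$$\Gamma=U\cup\{a: a\text{ is independent of }U\}.$$

Suppose the state reached at a cut $z=z_1z_2$ of this phase has loops $x,y\in\Gamma^+$ with $xy\ne yx$. The loop $xy$ is connected, so there are two cases.

- *The word $xy$ is independent of $U$.* Then the end blocks of $\langle u\rangle z_1\langle xy\rangle$ are concurrent, and $\alpha u^*z_1\{x,y\}^*z_2\beta\subseteq K$ is a fork.
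- *All letters of $xy$ lie in $U$.* A chain between the end blocks of $\langle xy\rangle z_2\langle v\rangle$ would extend to a chain from $\langle u\rangle$ to $\langle v\rangle$. So these end blocks are concurrent, and $\alpha z_1\{x,y\}^*z_2v^*\beta\subseteq K$ is a fork.

Both cases are excluded. Restrict $A$ to the letters of $\Gamma$. By Lemma 6.1(2), each strongly connected component that the phase visits is a simple cycle or has no edges. Hence $z$ consists of at most $n|\Sigma|$ stretches separated by single letters. By Lemma 6.2, it contains at most $\Delta$ boundaries. ∎

**Lemma 6.4.** If $K$ contains no fork, then every unspanned boundary of every $w\in K$ is $N$-thin, where $N=n|\Sigma|^2(n(\ell+1)+1)$.

*Proof.* Let $X$ and $Y$ be sets of $N$ positions, before and after a boundary, witnessing that it is not $N$-thin. We show that it is spanned.

Keep at least $N/|\Sigma|$ positions of $X$ with the same letter, and let $x_0$ be the first. For $p\ge x_0$, let $U_p$ be the set of letters at positions $p'\le p$ with $x_0\preceq p'$. These sets increase and take at most $|\Sigma|$ values. So more than $n(\ell+1)$ of the kept positions share both the value $U_p=U$ and the state of $A$ before them. Let $f$ be the factor from the first of these to just before the last. It is a loop of length at least $n(\ell+1)$.

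The first position of $f$ is at or above $x_0$, so its letter is in $U$. A later position of $f$ whose letter depends on a letter of $U$ is above $x_0$, so its letter is in $U$ too. Since $f$ is connected, all its letters are in $U$. Hence all its positions are at or above $x_0$.

Symmetrically, there are $y_0\in Y$ and a loop $g$ after the boundary, of length at least $n(\ell+1)$, whose positions are all at or below $y_0$. Since $x_0$ and $y_0$ are concurrent, no position of $f$ is below a position of $g$.

Write $w=\alpha fzg\beta$. If $f$ were not a stretch, Lemma 6.1(2) would give non-commuting loops $x,y$ over its letters, and $\alpha\{x,y\}^*zg^*\beta$ would be a fork. So $f$ is a stretch, and likewise $g$. By Lemma 6.2, a block $B$ contains $n$ consecutive positions of $f$, and a block $B'$ contains $n$ consecutive positions of $g$. These positions carry all letters of their respective blocks. The two blocks lie on opposite sides of the boundary.

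Suppose $B\prec B'$, and take a chain of dependent units between them. Each block on the chain consists of at least $|\Sigma|$ copies of a connected word. Inside it, there is therefore a chain of positions from any of its letters to any other, using one copy per letter. So the chain of units lifts to a chain of positions from $f$ to $g$, which is impossible. Thus $B$ and $B'$ are concurrent. ∎

### 6.3 Excluding Ladders

**Lemma 6.5.** If $K$ contains no fork and no ladder, there is a bound on the number of consecutive spanned boundaries in the skeletons of words of $K$.

*Proof.* Annotate each unit with the state at which it starts. Simple loops have length at most $n$, so there are finitely many annotated units. The *window* of a boundary consists of the $\Delta$ units before it and the $\Delta$ units after it. By Lemma 6.3, a spanned boundary is spanned within its window.

Without a bound, some sequence of consecutive spanned boundaries contains two with the same window. Let $s$ be the skeleton between them, and repeat $s$ in both directions. Every window of this periodic skeleton is the window of a spanned boundary of the original. So all its boundaries are spanned. In particular it contains blocks, and we can write it as $\cdots\langle v_1\rangle z_1\langle v_2\rangle z_2\cdots$. Put $u_i=v_i^\ell$. Condition (L3) holds.

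The annotations show that each period labels a closed path of $A$, on which each $v_i$ is a loop. Let $\alpha$ lead to the state of $v_1$, and let $\beta$ lead from there to a final state. Condition (L1) holds.

The boundary after $\langle v_i\rangle$ is spanned, so the next block lies within its window. Hence $\langle v_i\rangle z_i\langle v_{i+1}\rangle$ occurs in the original skeleton. The parse consumed a largest power of $v_i$, so $v_i$ is not a prefix of $z_iv_{i+1}^\ell$. The latter word has length at least $n\ge|v_i|$. So the two words differ at some position, which gives (L2). We have found a ladder, a contradiction. ∎

**Theorem 6.6.** If $K$ contains no fork and no ladder, then $P$ is tame. Moreover, the words of $K$ themselves have the required factorizations.

*Proof.* Cut $w\in K$ at all unspanned boundaries. The cuts are $N$-thin by Lemma 6.4. By Lemma 6.5, each piece has at most $c$ units, for a constant $c$. Let $b_1,\dots,b_d$ be a list of all letters and simple loops, repeated $c$ times. Every piece lies in $b_1^*\cdots b_d^*$. ∎

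## 7 An Algorithm for Exact Proof Checking

Fix a tame program, with $N$ and $b_1,\dots,b_d$ as in Definition 4.2. We may assume each $b_i$ is connected, by replacing it with its projections onto the connected components of its letters. For $e\in\mathbb N^d$, write $b(e)=b_1^{e_1}\cdots b_d^{e_d}$.

The algorithm reads a candidate counterexample one piece at a time. Thinness limits what it must remember between pieces, and Parikh images handle the counting inside a piece.

### 7.1 Profiles

Let $M$ be an NFA. A word has *type* $(p,\Gamma,q)$ if it lies in $\Gamma^*$ and labels a path of $M$ from $p$ to $q$. A *profile* is a sequence of at most $4N$ types. Let $\mathrm{prof}_M(w)$ be the set of profiles $(\theta_1,\dots,\theta_m)$ such that $w\equiv x_1\cdots x_m$ for some words $x_j$ of type $\theta_j$. A profile is *accepting* if it is a single type from an initial to a final state. Since $N$ and $\Sigma$ are fixed, there are polynomially many profiles.

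For sets of profiles $\tau,\tau'$, let $\tau\otimes\tau'$ consist of the profiles obtained as follows.

1. Shuffle some $\theta\in\tau$ with some $\theta'\in\tau'$. An entry of $\theta'$ may precede an entry of $\theta$ only if their alphabets are independent.
2. Any number of times, merge adjacent entries $(p,\Gamma,q),(q,\Gamma',q')$ into $(p,\Gamma\cup\Gamma',q')$.

This operation is monotone and computable in polynomial time. By construction,
$$\mathrm{prof}_M(w)\otimes\mathrm{prof}_M(w')\subseteq\mathrm{prof}_M(ww').$$
Longer products associate to the left.

**Lemma 7.1.** Let $w=w_1\cdots w_r$, with all cuts between pieces $N$-thin. Then $w\in[L(M)]$ iff $\mathrm{prof}_M(w_1)\otimes\cdots\otimes\mathrm{prof}_M(w_r)$ contains an accepting profile.

*Proof.* The displayed inclusion gives one direction, and the case $w=\varepsilon$ is immediate. For the other direction, fix an accepting run on a nonempty word $y\equiv w$.

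The positions of $w_1\cdots w_i$ form fewer than $2N$ maximal factors of $y$. Otherwise, choose a position in each of the first $N$ gaps between these factors, and one in each of the next $N$ factors. The former precede the latter in $y$ and follow them in $w$. So the two sets are concurrent, contradicting thinness.

A maximal factor of $y$ made of positions of $w_i$ either begins a maximal factor for $w_1\cdots w_i$ or directly follows one for $w_1\cdots w_{i-1}$. So there are fewer than $4N$ of them.

Record the alphabets and end states of these factors. This gives a profile $\eta_i$ for $w_1\cdots w_i$ and a profile $\theta_i\in\mathrm{prof}_M(w_i)$. A position of $w_i$ that precedes a position of an earlier piece in $y$ is concurrent with it. Hence $\eta_i\in\{\eta_{i-1}\}\otimes\{\theta_i\}$. Finally, $\eta_1=\theta_1$ and $\eta_r$ is accepting. ∎

**Lemma 7.2.** Given $M$ and a profile $\theta$, one can build in polynomial time an NFA over $d$ letters whose Parikh image is
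$$E_M(\theta)=\{e:\theta\in\mathrm{prof}_M(b(e))\}.$$

*Proof.* Mark each position of $b_1,\dots,b_d$ distinctly, and let marked letters inherit independence. By (F2), the closure of the marked language $b_1^*\cdots b_d^*$ has a fixed finite automaton. Erasing marks maps the words equivalent to the marked $b(e)$ onto the words equivalent to $b(e)$.

Run this automaton while guessing a division of the input into factors and simulating $M$ to check their types against $\theta$. Then relabel the marked first letter of $b_i$ by $i$, and erase all other letters. ∎

### 7.2 The Algorithm

We solve a slightly more general problem, in which a second automaton selects part of the program.

**Theorem 7.3.** For a fixed tame program, it is in PSPACE to decide, given NFAs $M$ and $\Pi$, whether $T\cap[L(M)]\subseteq[L(\Pi)]$.

*Proof.* Consider the words $w_1\#\cdots w_r\#$ such that $w_1\cdots w_r\in T$, each $w_i$ lies in $b_1^*\cdots b_d^*$, and all marked cuts are $N$-thin. They form an MSO-definable language. Fix a DFA $D$ for it.

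We search for a counterexample nondeterministically. We store a state $s$ of $D$, a set $\sigma$ of profiles of $M$, and a set $\tau$ of profiles of $\Pi$. Initially $s$ is the initial state. Each round guesses a state $s'$, a profile $\theta$ of $M$ and a set $\tau'$ of profiles of $\Pi$. It continues only if some $e\in\mathbb N^d$ satisfies
$$s\xrightarrow{\,b(e)\#\,}s',\qquad\theta\in\mathrm{prof}_M(b(e)),\qquad\mathrm{prof}_\Pi(b(e))\subseteq\tau'.\tag{1}$$
It then stores $s'$, $\sigma\otimes\{\theta\}$ and $\tau\otimes\tau'$. The first round stores $s'$, $\{\theta\}$ and $\tau'$. The search succeeds when $s$ is final, $\sigma$ contains an accepting profile, and $\tau$ does not.

If the search succeeds, the pieces $b(e)$ form a word of $T$ with thin cuts. By Lemma 7.1 and monotonicity, this word is in $[L(M)]$ and not in $[L(\Pi)]$. Conversely, by tameness any counterexample can be taken in factorized form. Guess the sets $\mathrm{prof}_\Pi(w_i)$ exactly, and guess the profiles of $M$ that produce an accepting one. Then the search succeeds.

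It remains to test (1). The set $Z$ of vectors $e$ that fail its first condition is the Parikh image of a fixed regular language. A solution exists iff
$$E_M(\theta)\not\subseteq Z\cup\bigcup_{\eta\notin\tau'}E_\Pi(\eta).$$
By Lemma 7.2 and (F3), this test is in NP. The search therefore uses polynomial space, and Savitch's theorem completes the proof. ∎

### 7.3 Complexity of Proof Checking

*Proof of Theorem 4.8.* Theorems 5.1 and 5.2 give (1)⇒(2). Theorem 6.6 gives (2)⇒(3). Theorem 7.3, with $L(M)=\Sigma^*$, gives (3)⇒(1) and the PSPACE bound.

If $K$ is finite, a fixed number of membership tests suffices. If $K$ is bounded, every word of $T$ is equivalent to a single piece $b(e)$. The check becomes
$$\{e:b(e)\in T\}\subseteq\bigcup_{\eta\text{ accepting}}E_\Pi(\eta),$$
which is in coNP by Lemma 7.2 and (F3).

For the lower bounds, an infinite $K$ contains a set $W=\alpha u^*\beta$ with $u\neq\varepsilon$. An unbounded $K$ contains a set $W=\alpha\{x,y\}^*\beta$ as in (F1). Let $\varphi$ be the corresponding injective morphism on one or two letters. Then $K\subseteq[(K\setminus W)\cup\alpha\varphi(R)\beta]$ iff $R$ is universal. Apply (F6).

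To decide tameness, run two enumerations in parallel. The first lists candidate forks and ladders, including witnesses for (L3) over one period. The second lists $N,b_1,\dots,b_d$ and tests whether every word of $K$ has the corresponding factorization. Each test involves only finite conditions and inclusions of regular languages. By Theorem 6.6 and the equivalences just proved, exactly one enumeration succeeds. Finiteness and boundedness of a regular language are decidable. ∎

## 8 Relationship to Known Decidable Cases

We first ask which relations make every program tame. Call a nonempty word *prime* if the graph joining its concurrent positions is connected. Call it *stutter-free* if no equivalent word has a factor $aa$.

**Theorem 8.1.** $\mathrm{Exact}(P,I)$ is decidable for every regular upwards-closed $P$ iff there are only finitely many maximal stutter-free primes.

*Proof.* The maximal words of any program are maximal words of $\Sigma^*$. So the first condition holds iff $\Sigma^*$ is tame.

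Suppose there are finitely many such primes. By $(*)$, the components of the concurrency graph of a word are factors of it. A maximal word is thus a product of maximal primes, with 1-thin cuts. The two positions of a factor $aa$ have the same relation to all other positions, so contracting them preserves maximality and primality. Each piece is therefore equivalent to a word of $c_1^+\cdots c_m^+$ for one of the finitely many primes $c_1\cdots c_m$. Hence $\Sigma^*$ is tame.

Conversely, let $N,b_1,\dots,b_d$ witness tameness. Suppose $c_1\cdots c_m$ is a maximal stutter-free prime with $m>\max(d,1)$. For $t\ge2N$, consider the words $c_1^{e_1}\cdots c_m^{e_m}$ with $t\le e_i\le2t$. They are maximal. They are also pairwise inequivalent, since the groups $c_i^{e_i}$ can be recovered from $\prec$ by joining covering pairs with equal letters.

At an $N$-thin cut of an equivalent word, call a group *left* if at least $N$ of its positions precede the cut, and *right* if at least $N$ follow it. Every group is left or right. A group concurrent with a left group is not right, so it is left. By primality, either no group is left or no group is right.

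Thus every such cut lies within $Nm$ letters of an end. Each of our words is then equivalent to some $x\,b(e)\,y$ with $|x|,|y|<Nm$. This allows only $O(t^d)$ classes, but there are $(t+1)^m$, a contradiction for large $t$. ∎

For symmetric $I$, this is the classical criterion. If $I$ together with equality is transitive, the distinct letters of a prime commute, so a stutter-free prime repeats no letter. Otherwise there are dependent letters $a\ne b$ that commute with some $c$, and all words $(ab)^ic$ are stutter-free primes. Theorem 7.3 with $T=\Sigma^*$ now gives the following bound.

**Corollary 8.2.** For a fixed alphabet with a symmetric, transitive independence relation, deciding $[L(M)]\subseteq[L(\Pi)]$ for NFAs $M,\Pi$ is in PSPACE.

The products of disjoint programs used in hypersafety verification also have a simple criterion.

**Corollary 8.3.** Let $P$ be the shuffle of nonempty regular threads over disjoint alphabets, and let $I$ relate exactly the statements of different threads. Then $\mathrm{Exact}(P,I)$ is decidable iff all threads are bounded or at most one is infinite.

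*Proof.* Order the letters by thread, so that $K$ is the concatenation of the threads. If all threads are bounded, so is $K$. If only one is infinite, let $N$ exceed the total length of the others. Then every cut is $N$-thin, and single letters serve as pieces. In the remaining case, an unbounded thread and another infinite thread give a fork, by (F1). ∎

## 9 Related Work

**Reductions in verification.** The proof rule studied here and S-reductions are due to Farzan and Vandikas [2020], who extend their symmetric construction [2019]. Farzan, Klumpp and Podelski [2022] construct regular reductions from preference orders. Enea, Farzan and Klumpp [2026] study the complexity of checking soundness for a particular class of reductions. Ang, Pîrlea and Mathur [2026] give proof rules for coverage up to semi-commutation. Our question instead keeps the full class of reductions and fixes the program.

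**Rational trace languages.** The closest results are the transitivity criterion [Bertoni et al. 1982; Aalbersberg and Welzl 1986; Aalbersberg and Hoogeboom 1989] and its recent extension to Kleene algebra [Xu et al. 2026]. These classify alphabets. Li and Stutz [2026] bound the transitive case by 2-EXPTIME in the automata and 3-EXPTIME in the alphabet. Corollary 8.2 improves the first bound, but does not address variable alphabets.

Forks are embeddings of the problem of Ibarra [1978], and Theorem 5.1 is a direct transfer of his result. Profiles adapt the finite-rank method of Hashiguchi [1991], which bounds how far a prefix can be scattered in order to obtain a regular closure. We impose the bound only at selected cuts, so the closure need not be regular.

**Inclusion with a fixed language.** Hopcroft [1969] showed that containment of a fixed regular language in a given context-free language is decidable exactly when the former is bounded. Hunt, Rosenkrantz and Szymanski [1976] studied the corresponding complexity questions for regular languages. Our coNP and PSPACE lower bounds are the standard arguments from that setting. Under commutation, boundedness still separates the two complexities, but the boundary of decidability is tameness.

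## 10 Conclusion and Future Work

For a regular upwards-closed program and a static semi-independence relation, the full class of reductions is out of algorithmic reach exactly when the program contains a fork or a ladder. For every other fixed program, the exact check needs only polynomial space in the proof, as does the ordinary inclusion check against an NFA.

Two questions remain. First, we have not determined the complexity of recognizing tame programs, or of the check when the program is part of the input. The degree of the polynomial in Theorem 7.3 depends on the program and may be large. Second, in the contextual reductions of Farzan and Vandikas, the proof also determines which statements commute. Equivalence classes then need not be sets of linearizations of a partial order, and our classification does not apply.
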